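# Weak Noise Makes Quantum State Complexity Grow Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong complexity of a quantum state is the size of the smallest measurement that tells it apart from the maximally mixed state. Without noise it is at most linear in the size of the preparing circuit, and noise is usually expected to lower it. We ask how far noise can raise it. For $n$-qubit circuits of depth $R$ with depolarizing noise of rate $1/n$, we prove that the complexity is $O(n)$ up to depth $\log n-O(1)$, and at most $n^{O(R)}$ up to depth $cn/\log n$. Assuming exponentially secure local pseudorandom generators, the bound $n^{\Theta(R)}$ is attained at every depth from $C\log n$ to $cn/\log n$. Subexponential hardness of learning with errors already gives superpolynomial complexity at polylogarithmic depth. The hard circuits are public, discard no qubits, and multiply out to the identity, so all of their complexity comes from the noise. On lattices we obtain bounds whose exponents match up to logarithmic factors.

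## 1 Introduction

How fast the complexity of a state can grow is a question shared by quantum computing, many-body physics and the study of black holes. Brandão et al. (2021) gave it an operational form: the *strong complexity* of a state is the number of gates needed to distinguish it from the maximally mixed state. For a noiseless circuit the growth is at most linear, because an observer can run the circuit backwards and check for $|0^n\rangle$. Work on the conjecture of Brown & Susskind (2018) aims to show that random circuits come close to such a linear ceiling (Haferkamp et al., 2022; Li, 2026).

Noise is normally treated as the opposing force, since depolarizing noise drives every circuit towards the maximally mixed state (Aharonov et al., 1996). Wu et al. (2025) singled out the *weakly noisy states*, prepared at noise rate $O(1/n)$ and polylogarithmic depth. They proposed to predict the complexity of these states using measurements built from shallow noiseless circuits. In their simulations, the deeper noisy circuits had the smaller complexity lower bounds.

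However, the argument for the linear ceiling does not survive in this regime. A circuit of depth $R$ at noise rate $1/n$ suffers about $R$ faults. Its output has entropy only $O(R\log n)$, so it is far from maximally mixed. Yet an observer who wants to run the circuit backwards has to know where the faults were. This raises the question: *how complex can a weakly noisy state be, compared with the circuit that prepares it?*

We show that it can be exponentially more complex. At noise rate $1/n$, the largest complexity of a depth-$R$ state is

$$
\begin{cases}
O(n), & R\le \log n-C,\\[2pt]
n^{\Theta(R)}, & C\log n\le R\le cn/\log n .
\end{cases}\tag{1}
$$

The upper bounds are unconditional (Theorem 1). The lower bound assumes an exponentially secure local pseudorandom generator (Theorem 3). A standard lattice-cryptography assumption suffices for superpolynomial complexity at polylogarithmic depth (Theorem 4). Both follow from an unconditional reduction (Theorem 2), which also applies to geometrically local circuits (Theorem 5).

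The construction has to overcome three obstacles. The circuit has no private randomness and nowhere to discard a key. It cannot leave any workspace clean, because every qubit must look random at the end. Finally, the faults that supply the randomness also strike the computation that uses it. We obtain the key from phase faults, whose positions can be added to a register without leaving a record elsewhere. We then expand the key along a tree that runs on borrowed qubits and confines each fault to a subtree.

Equation (1) has several consequences. Weak noise can produce complexity $2^{\Omega(n)}$ at sublinear depth, whereas noiseless circuits need exponential depth. In the worst case, searching over fault locations is optimal up to the constant in the exponent. Moreover, a weakly noisy state with polylogarithmic entropy can look maximally mixed to every efficient learner, even one that knows the circuit and holds polynomially many copies.

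## 2 Theoretical Background

Throughout, $n$ is a sufficiently large power of two, logarithms are binary, and $\omega=I/2^n$. The letters $c$ and $C$ denote small and large positive constants.

A *measurement of size $S$* appends ancillas in $|0\rangle$, applies at most $S$ noiseless two-qubit gates, and measures one qubit. Let $d_S(\rho,\sigma)$ be the largest difference in acceptance probability that such a measurement achieves.

**Definition 1 (Strong complexity; Brandão et al., 2021).** For $\epsilon\in(0,1)$,
$$C_\epsilon(\rho)=\min\{S:\ d_S(\rho,\omega)\ge 1-2^{-n}-\epsilon\}.$$

The quantity $d_S$ is jointly convex, obeys the triangle inequality, and is at most the trace distance. If a channel $\Lambda$ is a mixture of circuits of size $s$, then
$$d_S(\Lambda\rho,\Lambda\sigma)\le d_{S+s}(\rho,\sigma).\tag{2}$$

**Definition 2 (Noisy state).** A *layer* is a product of disjoint one- and two-qubit gates, possibly empty. After each layer, every qubit independently suffers each of $X,Y,Z$ with probability $p/4$. Such an event is a *fault*. Writing $\mathcal E$ for this noise, the output of the layers $\mathcal L_1,\dots,\mathcal L_R$ is
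$$\rho=\mathcal E\circ\mathcal L_R\circ\cdots\circ\mathcal E\circ\mathcal L_1(|0^n\rangle\langle0^n|).$$
We put $\kappa=pnR$, so that the expected number of faults is $3\kappa/4$.

An *identity circuit* is one whose gates multiply to $I$. Its noiseless output has complexity $O_\epsilon(1)$. A state is *classical* if it is diagonal in the computational basis. A *bit-flip channel* applies a random string of $X$ operators. In particular, $\mathcal U_Q$ applies a uniformly random one on the set of qubits $Q$. On a classical state, this replaces the contents of $Q$ by fresh uniform bits.

## 3 Problem Statement

### 3.1 The largest complexity of a noisy state

**Task 1.** For fixed $\epsilon$, determine the maximum $C^{\max}_\epsilon(n,p,R)$ of $C_\epsilon(\rho)$ over all states in Definition 2.

The measurement may depend on the circuit. Thus no secret can be hidden in the choice of gates.

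### 3.2 Assumptions

A map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ is *$(S,\delta)$-secure* if its output on a uniform seed is within $\delta$ of uniform in $d_S$. Our lower bounds use one of two assumptions. Each posits such a map for every large power of two $\lambda$.

**Assumption A.** For some $c_0>0$, the map $G$ is $(2^{c_0\lambda},2^{-c_0\lambda})$-secure. Each output bit depends on $O(1)$ input bits, and each input bit affects $O(1)$ output bits.

**Assumption B.** For some $\alpha\in(0,1)$, the map $G$ is $(2^{\lambda^\alpha},2^{-\lambda^\alpha})$-secure. Each output bit has a formula of depth $O(\log\lambda)$.

The usual candidate for Assumption A is the construction of Goldreich (2000) on a bounded-degree expander. Applebaum et al. (2008) and Applebaum (2017) give classical evidence for generators of this kind. Assumption B is weaker. It follows from subexponential quantum hardness of learning with errors, with subexponential modulus-to-noise ratio (Banerjee et al., 2012).

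We say that $G$ has *in-place depth $d$* if a depth-$d$ circuit of NOT, CNOT and Toffoli gates on exactly $3\lambda$ bits computes $(y,w)\mapsto(y,w\oplus G(y))$.

**Fact 1.** *The in-place depth is $O(1)$ under Assumption A and $\mathrm{poly}(\lambda)$ under Assumption B.*

The proof is in Appendix B.

## 4 Circuit Construction

In this section $0<p\le n^{-2/3}$ and $\ell=\lfloor(\log n)/4\rfloor$.

### 4.1 Turning faults into a key

**Lemma 1 (Eraser).** *Let $k\ge1$ be an integer with $k\ell\le cn$, and let $Q$ be a set of at most $k\ell$ qubits. There are a Clifford identity circuit of depth $O(\log n+k/(pn))$ and a bit-flip channel $\mathcal N$ with the following property. On every classical input $\sigma$, the noisy output is within trace distance $e^{-k}$ of $\mathcal N\,\mathcal U_Q(\sigma)$.*

The eraser uses $O(k)$ phase faults on average to produce $\Theta(k\log n)$ uniform bits. This rate is what makes Eq. (1) tight. The same circuit serves to create a key and to forget it.

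Faults inside a Toffoli gate can create superpositions. The next circuit removes them.

**Lemma 2 (Dephaser).** *For every $k'>0$ there is a Clifford identity circuit of depth $O(\log n+k'/(pn))$ whose noisy channel is $\mathcal P\mathcal Q$. Here $\mathcal P$ is a Pauli channel, while $\mathcal Q$ fixes diagonal entries and multiplies each off-diagonal entry by a number in $[0,e^{-k'}]$.*

Both lemmas are proved in Appendix C.

### 4.2 Expanding the key on borrowed qubits

Let $G$ have in-place depth $d$ and seed length $\lambda$, a power of two. Put $L=n/(4\lambda)$ and $h=\log L$, and assume $L\ge2$. Divide the qubits into halves $H_0,H_1$, each consisting of $2L$ registers of $\lambda$ qubits.

One half serves as workspace. We identify $2L-1$ of its registers with the nodes of a complete binary tree, and assign to the $L$ leaves distinct *target* registers in the other half. The *gate of an internal node* is $(y,w)\mapsto(y,w\oplus G(y))$, where $y$ is the node's register and $w$ is the pair of its children's registers.

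A *tree step* has three stages:

1. Apply the node gates level by level, from the root downwards.
2. Add each leaf to its target with one layer of CNOTs.
3. Apply the node gates again, from the bottom upwards.

Without faults, this restores the workspace, whatever it contained, and adds a function of it to the targets. A Toffoli gate is a product of five two-qubit gates (Barenco et al., 1995), so a tree step takes at most $11dh$ layers.

### 4.3 The full circuit

> **Algorithm 1: An identity circuit with a complex noisy output**
>
> **Parameters:** a generator $G$, an integer $k$ with $\lambda\le k\ell\le cn$, and an even integer $r\ge2$.
>
> **for** target half $=H_1$, then $H_0$, with the other half as workspace:
>
> &emsp;split the target half into two sets of $L$ registers;
>
> &emsp;**for** each set, repeat the following *round* $r$ times:
>
> &emsp;&emsp;(a) run the eraser on the root;
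>
> &emsp;&emsp;(b) run a tree step with this set as targets;
>
> &emsp;&emsp;(c) run the dephaser with $k'=k+77pndh$;
>
> &emsp;&emsp;(d) run the eraser on the root.

There are $4r$ rounds. A noiseless tree step is an involution and $r$ is even, so Algorithm 1 is an identity circuit.

Let $F$ be the pattern of faults during one tree step, and let $\mathcal T_F$ be the resulting unitary channel. Let $\mathcal D$ delete all off-diagonal entries. The *idealized round* is
$$\mathcal I_F=\mathcal N\,\mathcal U_{\rm root}\;\mathcal P\,\mathcal D\;\mathcal T_F\;\mathcal N\,\mathcal U_{\rm root}.$$

Call a node *hit* if $F$ contains a fault on its register or on a child's register. Call it *safe* if neither it nor any ancestor is hit. Let $\mathcal U_F$ add independent uniform strings to the targets of the safe leaves.

**Lemma 3 (Safe targets are masked).** *If $G$ is $(S+Cndh,\delta)$-secure, then for every $F$ and every classical $\sigma$,*
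$$d_S(\mathcal I_F\sigma,\ \mathcal U_F\mathcal I_F\sigma)\le 2L\delta .$$

The proof is in Appendix D.

## 5 Theoretical Guarantees

### 5.1 Upper bound

For a set $A$ of qubits, put $A_0=A$. Let $A_j$ consist of $A_{j-1}$ together with its gate partners in layer $j$. The *light-cone volume* of $A$ is $V=\sum_{j=1}^R|A_j|$.

**Theorem 1.** *Let $t=\lfloor4pV/\epsilon\rfloor$. If $|A|\ge t\log(8V)+\log(12/\epsilon^2)$, then*
$$C_\epsilon(\rho)=O_\epsilon\big((8V)^t\,V\,(1+t\log V)\big).$$

The proof is in Appendix E. Taking $|A|=\lceil\log(12/\epsilon^2)\rceil$ gives $V\le|A|2^{R+1}$. Hence $t=0$ and $C_\epsilon(\rho)=O_\epsilon(2^R)$ whenever $R\le\log(1/p)-C$. This proves the first line of Eq. (1).

### 5.2 Lower bounds

**Theorem 2.** *There is an absolute constant $C_1$ such that Algorithm 1 has depth at most $C_1r\,(d\log n+k/(pn))$. If $G$ is $(S+C_1rnd\log n,\delta)$-secure, then on every classical input the noisy output $\rho$ satisfies*
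$$d_S(\rho,\omega)\le 12re^{-k}+8rL\delta+4L\theta^r,\qquad \theta=33\,p\lambda dh^2.\tag{3}$$

The proof is in Appendix D. The next three theorems follow by choosing parameters, as shown in Appendix F.

**Theorem 3 (Growth law).** *Suppose Assumption A holds, and fix $\epsilon\in(0,1)$ and $a\ge1$. There are constants $c,C$ such that*
$$C^{\max}_\epsilon(n,p,R)=n^{\Theta(\kappa)}$$
*whenever $n^{-a}\le p\le1/n$, $R\ge C\log n$ and $C\le\kappa\le cn/\log n$. The lower bound is attained by an identity circuit.*

Setting $p=1/n$ gives the second line of Eq. (1). The theorem also covers constant $\kappa$. In that case the state has fidelity at least $e^{-\kappa}$ with $|0^n\rangle$, and a large enough $\kappa$ makes its complexity exceed any prescribed polynomial.

**Theorem 4.** *Suppose Assumption B holds. Let $p=1/n$, fix $j\ge2$, and put $S=2^{\log^jn}$. Some identity circuit of depth $\mathrm{polylog}(n)$ has an output $\rho$ of entropy $\mathrm{polylog}(n)$ with $d_S(\rho,\omega)\le1/S$. Polynomially many copies of $\rho$ cannot be distinguished from copies of $\omega$ with non-negligible advantage by any polynomial-size circuit.*

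Some assumption is needed for such a conclusion. The states $\rho$ and $\omega$ in Theorem 4 are efficiently preparable, statistically far and computationally indistinguishable. They therefore form a non-uniform EFI pair (Brakerski et al., 2023), a cryptographic object that is not known to exist unconditionally.

### 5.3 Geometrically local circuits

Now restrict the preparing circuit to nearest-neighbour gates on a $D$-dimensional grid. Here $D$ is fixed and the side length is a power of two.

**Theorem 5.** *Fix $\epsilon\in(0,1)$, let $p=1/n$, and put $v=pR^{D+1}$. If $v\le c$, then $C_\epsilon^{\max}=O(R^{D+1})$. If $C\log^{D+1}n\le v\le n^{1/(10D)}$, then*
$$n^{\Omega(v/\log^Dn)}\le C^{\max}_\epsilon\le n^{O(v)},$$
*where the lower bound uses Assumption A.*

On a grid, superpolynomial complexity thus first appears at depth $n^{1/(D+1)}$, up to a logarithmic factor. In both geometries, the exponent is governed by the expected number of faults in a light cone.

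## 6 Conclusion

Without noise, the volume of a light cone bounds the strong complexity. With weak noise, and under a cryptographic assumption, the complexity can instead be exponential in the number of faults in that volume. For all-to-all circuits we determined the exponent up to a constant factor. In particular, the noiseless circuit behind a weakly noisy state need not provide a good measurement for it, and neither need any circuit of polynomial size.

Three questions remain open. We have not located the transition between depths $\log n$ and $C\log n$. We do not know whether arbitrary subexponentially secure one-way functions can replace Assumption B. Finally, our circuits are structured, and we make no claim about Haar-random gates.

## Appendix A: Comparison with related works

Wu et al. (2025) study a limited-structure complexity, in which the measurement is a rank-one projector $U|0^n\rangle\langle0^n|U^\dagger$ from a fixed architecture. They use it as an upper bound on $C_\epsilon$. The bias of such a projector cannot exceed the largest eigenvalue of $\rho$, so we work with $C_\epsilon$ itself. Our lower bounds carry over to their quantity, up to the $O(n)$ gates of the final test for $|0^n\rangle$.

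States that look maximally mixed to efficient observers are known. Bansal et al. (2024) obtain them by tracing out part of a pseudorandom state, and show that they tolerate unital noise applied after the preparation. Cavalar et al. (2025) construct them from arbitrary EFI pairs. These are the closest earlier results. Their preparations are noiseless and may hide keys or discard registers. Here the observer receives every qubit, and the only randomness comes from faults that act throughout the circuit.

The syndrome of a sparse error under a random parity-check matrix is conjectured to be pseudorandom (Fischer & Stern, 1996). This is a classical precedent for turning a few errors into many random-looking bits. A generic dense linear map, however, needs CNOT depth $\Omega(n/\log n)$.

Quek et al. (2024) accelerate noise by using Clifford circuits to spread Pauli operators. Lemma 2 is a version of that idea. Their conclusions are information-theoretic, whereas our states remain statistically far from $\omega$.

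The tree and its hybrid argument are due to Goldreich et al. (1986). Computing on borrowed bits follows Ben-Or & Cleve (1992) and Buhrman et al. (2014). The measurement in Theorem 1 is the quantum OR test of Harrow et al. (2017), which builds on Marriott & Watrous (2005). To our knowledge, the eraser, the reduction in Theorem 2 and the resulting growth laws are new.

## Appendix B: Proof of Fact 1

Let $f(y)$ be a formula of depth $s$ over $\mathbb F_2$, and let $w_1,w_2,w_3$ be arbitrary bits. Ben-Or & Cleve (1992) implement $w_1\leftarrow w_1\oplus f(y)w_2$, with all other bits restored, using at most $4^s$ CNOT and Toffoli gates on $y,w_1,w_2,w_3$. Apply this map, flip $w_2$, apply the map again, and flip $w_2$ back. The net effect is $w_1\leftarrow w_1\oplus f(y)$.

Do this for each output bit of $G$, borrowing the next two output bits in cyclic order. Under Assumption B the total size is $\mathrm{poly}(\lambda)$. Under Assumption A, each of these circuits has constant size and shares bits with $O(1)$ others. A greedy colouring then schedules them in constant depth. ∎

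## Appendix C: Proofs of Lemmas 1 and 2

### C.1 Two tools

Define $\mu$ by $e^{-4\mu}=1-p$, so that $\mu\ge p/4$. The noise on one qubit is the same channel as applying each of $X,Y,Z$ an independent $\mathrm{Poisson}(\mu)$ number of times. Indeed, both channels multiply every non-identity Pauli operator by $1-p$. We call these applications *events*.

In a Clifford identity circuit, every event can be pulled back to the input, where it becomes a Pauli string. The noisy circuit applies the product of these strings. Any chosen family of event types and locations therefore contributes a Pauli channel that is independent of, and commutes with, the contribution of the others.

**Lemma 4 (Encoding on borrowed bits).** *There are constants $b,\gamma>0$ with the following property. For every $m$ there is a linear map $E:\mathbb F_2^m\to\mathbb F_2^K$, with $m\le K\le bm$, such that $Eu$ has weight at least $\gamma K$ for all $u\ne0$. The map $(u,w,z)\mapsto(u,w\oplus Eu,z)$ has a CNOT circuit of depth $O(\log 2m)$ on at most $bm$ bits.*

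*Proof.* Spielman (1996) gives linear codes of constant rate and constant relative distance, encoded by XOR circuits of linear size and logarithmic depth. Other message lengths are obtained by padding with zeros. Fan-in and fan-out may be taken bounded (Hoover et al., 1984).

Give each input and each gate of the encoder its own bit of $z$. Level by level, add to each gate's bit the bits of its inputs. Add the output bits to $w$, and undo the additions within $z$. This restores $z$ and adds a linear function $\Psi(z)$ to $w$, where $\Psi(u,0)=Eu$.

Run this procedure, add $u$ to the input bits of $z$, run it again, and remove $u$. In total $w$ receives $\Psi(z)\oplus\Psi(z\oplus(u,0))=Eu$. ∎

### C.2 Proof of Lemma 1

Enlarge $Q$ to exactly $k\ell$ qubits. The extra uniform flips can be absorbed into $\mathcal N$. View $Q$ as $\ell$ messages $u^{(1)},\dots,u^{(\ell)}\in\mathbb F_2^k$. Let $a_1,\dots,a_K$ be the rows of the matrix $E$ from Lemma 4 with $m=k$.

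**The circuit.** Apply Hadamard gates to $Q$. Then run $\ell$ copies of the encoder in parallel, one for each message. They occupy at most $bk\ell\le n/2$ qubits. For $i\le K$, let *symbol $i$* consist of the $i$-th output qubit of each encoder.

Let $g$ be the largest power of two not exceeding $\min(K,\sqrt n)$. Divide $n/2$ of the unused qubits into $g$ blocks of size $\beta=n/(2g)\ge2^\ell$. Address the qubits of a block by strings $z\in\{0,1\}^{\log\beta}$. *Trial $i$* uses symbol $i$ and one block, as follows.

1. For each $j\le\ell$, add the $j$-th qubit of the symbol to the block qubit whose address is the $j$-th unit vector.
2. Apply the transform $x_z\leftarrow\bigoplus_{z'\le z}x_{z'}$, with the coordinatewise order on addresses. This takes one layer of CNOTs per address bit.
3. Idle for $\tau=\lceil2/(\gamma\mu\beta)\rceil$ layers, then undo steps 2 and 1.

Run the $K$ trials in batches of at most $g$. Finally, undo the encoders and the Hadamard gates.

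This is an identity circuit. Its depth is $O\big((K/g)(\log n+g/(pn))\big)$. Since $K/g\le2\max(1,K/\sqrt n)$ and $pn\le n^{1/3}$, the depth is $O(\log n+k/(pn))$.

**The effect of the noise.** Consider the CNOT part of the circuit as a linear map on bits. While trial $i$ idles, the qubit with address $z$ holds
$$\sum_{j\le\ell}z_j\langle a_i,u^{(j)}\rangle+(\text{a linear function of the bits outside }Q).$$
Write $\bar z=(z_1,\dots,z_\ell)$. A $Z$ event on this qubit pulls back, through the CNOTs and the Hadamard gates, to $X^{a_i\otimes\bar z}$ on $Q$ times a string of $Z$ operators outside $Q$. The $Z$ string acts trivially on classical states.

On classical states, the $Z$ events in the idling blocks therefore just add the string
$$s=\sum_{i=1}^Ka_i\otimes\xi_i$$
to $Q$, where $\xi_i$ is the sum of $\bar z$ over the events of trial $i$. All other events are independent of these, and act on classical states as a bit-flip channel $\mathcal N$. It remains to show that $s$ is nearly uniform.

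Call a trial *successful* if it has at least one such event. Given the numbers of events, their addresses are independent and uniform. Hence the $\xi_i$ of the successful trials are independent and uniform in $\mathbb F_2^\ell$.

Suppose fewer than $\gamma K$ trials fail. Then the rows $a_i$ of the successful trials span $\mathbb F_2^k$, because a nonzero $u$ orthogonal to all of them would give $Eu$ weight below $\gamma K$. In that case $s$ is exactly uniform.

Trials fail independently, each with probability $e^{-\mu\beta\tau}\le e^{-2/\gamma}$. So at least $\gamma K$ of them fail with probability at most $2^Ke^{-2K}\le e^{-k}$. ∎

### C.3 Proof of Lemma 2

Cover the qubits by $O(1)$ groups of size $m=\lfloor n/b\rfloor$, and put $\tau=\lceil k'/(2\mu\gamma m)\rceil$. For each group in turn, idle for $\tau$ layers and apply the encoder of Lemma 4 with the group as its message. Then idle for $\tau$ more layers and undo the encoder. The depth is as claimed.

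Let $\mathcal Q$ collect the $Z$ events in the idle layers, and let $\mathcal P$ collect all other events. Fix $x,x'$ and put $\Delta=x\oplus x'$. If $M$ is the linear map performed by a group's encoder, that group's part of $\mathcal Q$ multiplies $|x\rangle\langle x'|$ by
$$\exp\big(-2\mu\tau(|\Delta|+|M\Delta|)\big),$$
where $|\cdot|$ is Hamming weight.

If $x\ne x'$, then $\Delta$ is nonzero on some group. For that group, $\Delta\oplus M\Delta$ is a nonzero codeword. Hence $|\Delta|+|M\Delta|\ge\gamma m$, and the factor is at most $e^{-k'}$. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

### D.1 Proof of Lemma 3

If the root is unsafe, then $\mathcal U_F$ is the identity and there is nothing to prove. Assume it is safe. After the first eraser, the state is a mixture of states with a uniform string $s$ in the root and a fixed string $x$ elsewhere. By convexity we may fix $x$.

Put $y_{\rm root}=s$. For a safe internal node $v$ with children $u,u'$, define
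$$(m_u,m_{u'})=G(y_v),\qquad y_u=x_u\oplus m_u,\qquad y_{u'}=x_{u'}\oplus m_{u'}.$$
The *frontier* consists of the safe leaves and the unsafe children of safe nodes. Let $\mathbf m$ be the tuple of strings $m_u$ over the frontier.

**The tuple is pseudorandom.** Go through the safe internal nodes, parents before children, and replace each $G(y_v)$ by a fresh uniform string. When $v$ is reached, $y_v$ is uniform and affects $\mathbf m$ only through $G(y_v)$. The rest of $\mathbf m$ can be computed with $O(nd)$ gates. There are fewer than $L$ replacements. Hence $\mathbf m$ is within $L\delta$ of uniform for measurements of size $S+O(ndh)$.

**The output is computable from the tuple.** Let $v$ be a safe internal node. No fault touches $v$ or its children, so both applications of its gate are exact. By induction from the root, its register holds the basis state $y_v$ at both applications. Each application therefore acts on a child $u$ as $X^{m_u}$, whatever the state of that child. At the end of the tree step:

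- Every safe register other than the root has its original value $x_v$.
- The target of a safe leaf $u$ has received $x_u\oplus m_u$, together with its own Pauli faults.
- For an unsafe frontier node $u$, the subtree of $u$ and its targets have undergone a circuit determined by $F$, with $X^{m_u}$ inserted twice.

The remaining operations of $\mathcal I_F$ dephase the state, apply independent Pauli operators, and replace the root by uniform bits. Thus the output is obtained from $\mathbf m$, without access to $s$, by a mixture of circuits of size $O(ndh)$.

Let $\sigma^*$ be the output of this procedure on a uniform tuple. For a safe leaf $u$, the string $m_u$ appears only in its target. Hence $\mathcal U_F\sigma^*=\sigma^*$. By Eq. (2), both $\mathcal I_F\sigma$ and $\mathcal U_F\mathcal I_F\sigma$ are within $L\delta$ of $\sigma^*$ in $d_S$. ∎

### D.2 Proof of Theorem 2

The depth bound follows from Lemmas 1 and 2, since $k'/(pn)=k/(pn)+77dh$.

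**Step 1: Idealizing the rounds.** In a tree step, a compiled gate without an internal fault permutes basis states. Pauli faults do the same, up to phases. A compiled gate with an internal fault is some unitary on at most three qubits. So if there are $f$ faults, the tree step maps a basis state to a superposition $\sum_x\alpha_x|x\rangle$ with at most $8^f$ terms.

On this state, $\mathcal Q$ and $\mathcal D$ differ in trace norm by at most
$$e^{-k'}\Big(\sum_x|\alpha_x|\Big)^2\le e^{-k'}8^f.$$
There are at most $11ndh$ fault locations, so
$$\mathbb E\,8^f\le(1+7p)^{11ndh}\le e^{77pndh}.$$
The average error is therefore at most $e^{-k}$.

Together with Lemma 1, this shows that a real round and $\mathbb E_F\mathcal I_F$ differ by at most $3e^{-k}$ on any classical input. Idealized rounds preserve classical states. Replacing all $4r$ rounds, from first to last, costs at most $12re^{-k}$ in trace distance.

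**Step 2: One target half.** Each $\mathcal I_F$ is a mixture of unitary circuits of size $O(ndh)$, and so fixes $\omega$. It also commutes with every bit flip on the target half. This holds because, in the tree step, those qubits are only CNOT targets or victims of Pauli faults, and all other factors of $\mathcal I_F$ are Pauli channels.

Let $\Phi_i$ be the composition of the $2r$ idealized rounds that target $H_i$. Fix their fault patterns. Using Lemma 3 and Eq. (2), insert the channel $\mathcal U_F$ after each round, from first to last. This costs at most $4rL\delta$. The inserted channels commute to the end.

A leaf is unsafe only if a fault strikes a register on its path to the root, or a sibling of such a register. These are $2h+1\le3h$ registers. So the leaf is unsafe with probability at most
$$p\cdot3h\lambda\cdot11dh=\theta .$$
Fault patterns in different rounds are independent. Except with probability $2L\theta^r$, each of the $2L$ registers of $H_i$ is therefore the target of a safe leaf at least once. In that case the inserted channels multiply to $\mathcal U_{H_i}$.

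Averaging over the fault patterns gives, for every classical $\sigma$,
$$d_{S'}(\Phi_i\sigma,\ \mathcal U_{H_i}\Phi_i\sigma)\le\eta:=4rL\delta+2L\theta^r.\tag{4}$$
For $C_1$ large enough, we may take $S'$ to be $S$ plus the circuit size of $\Phi_0$.

**Step 3: Both halves.** Write $\approx$ for a distance of at most $\eta$ in $d_S$. Two applications of Eq. (4) give
$$\Phi_0\Phi_1\sigma\ \approx\ \Phi_0\,\mathcal U_{H_1}\Phi_1\sigma\ \approx\ \mathcal U_{H_0}\Phi_0\,\mathcal U_{H_1}\Phi_1\sigma .$$
Since $\mathcal U_{H_0}$ commutes with $\Phi_0$, the last state equals
$$\Phi_0\,\mathcal U_{H_0}\mathcal U_{H_1}\Phi_1\sigma=\Phi_0\,\omega=\omega .$$
Adding $2\eta$ to the error from Step 1 gives Eq. (3). ∎

## Appendix E: Proof of Theorem 1

The light cone of $A$ consists of the gates in layer $j$ that touch $A_{j-1}$, and of the noise locations on $A_j$ after that layer. List its $3V$ possible faults and the entry "no fault". Pad the list with that entry to a power of two below $8V$.

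Let $e$ range over the $N\le(8V)^t$ tuples of $t$ entries. Let $W_e$ be the product of the light-cone gates with the faults of $e$ inserted, and put
$$\Pi_e=W_e\big(|0\rangle\langle0|_A\otimes I\big)W_e^\dagger,\qquad \Lambda=\frac1N\sum_e\Pi_e .$$

The state $\rho$ is a mixture of pure states, one for each fault pattern. When $|0\rangle\langle0|_A$ is conjugated by the faulty circuit, the gates and faults outside the light cone cancel. So if a pattern has at most $t$ faults inside the cone, its pure state lies in the range of some $\Pi_e$. By Markov's inequality, this happens with probability at least $1-\epsilon/4$.

Prepare an index register in the uniform superposition $|+\rangle$. Repeat the following $J=\lceil2N/\epsilon\rceil$ times:

1. Measure $\sum_e|e\rangle\langle e|\otimes\Pi_e$, and accept on outcome one.
2. Test whether the index register is still $|+\rangle$, and accept if it is not.

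Reject if no iteration accepts. A non-accepting iteration applies $I-\Lambda$ to the state, so the rejection operator is $(I-\Lambda)^{2J}$.

Since $\Pi_e\le N\Lambda$, a unit vector in the range of $\Pi_e$ is rejected with probability at most
$$\big\|(I-\Lambda)^J\Pi_e(I-\Lambda)^J\big\|\le N\max_{0\le x\le1}x(1-x)^{2J}\le\frac N{2J}\le\frac\epsilon4 .$$
Hence $\rho$ is accepted with probability at least $1-\epsilon/2$. The state $\omega$ is accepted with probability at most
$$2J\,\mathrm{Tr}(\Lambda\omega)=2J\,2^{-|A|}\le\frac{6N}{\epsilon\,2^{|A|}}\le\frac\epsilon2 .$$

One iteration uses $O(V)$ gates for the light cone and the test on $A$. It also uses $O(tV)$ Pauli gates, each controlled on $O(\log V)$ index bits. Deferring the measurements changes the size by a constant factor, and the bound follows. ∎

## Appendix F: Proofs of Theorems 3, 4 and 5

Idle layers keep a classical state classical. We may therefore pad Algorithm 1 to any greater depth by idling at the start.

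### F.1 Proof of Theorem 3

For the upper bound, let $A$ contain all the qubits. Then $V=nR\le n^{a+1}$ and $t\le4\kappa/\epsilon$. The hypothesis of Theorem 1 holds for small $c$, and the theorem gives $n^{O(\kappa)}$.

For the lower bound, take $r=2$ and $k=\lfloor\kappa/(4C_1)\rfloor$. Let $\lambda$ be the largest power of two not exceeding $k\ell$, so that $\lambda=\Theta(\kappa\log n)$. By Fact 1, $d=O(1)$. For large $C$, the depth in Theorem 2 is at most $R$ and $2^{c_0\lambda}\ge n^3$. We may thus take $S=2^{c_0\lambda-1}$.

Since $p\le1/n$, we have $\theta\le9d(\log L)^2/L$. Equation (3) becomes
$$d_S(\rho,\omega)\le24e^{-k}+O(n^{-2})+O\big((\log L)^4/L\big).$$
Choosing $C$ large makes $k$ large, and choosing $c$ small makes $L$ large. The right-hand side is then below $1-2^{-n}-\epsilon$. Hence $C_\epsilon(\rho)>S=n^{\Omega(\kappa)}$. ∎

### F.2 Proof of Theorem 4

Let $\lambda$ be the least power of two above $(\log n)^{(j+1)/\alpha}$. Take $k=\lambda$ and $r=2\lceil\log^jn\rceil$. By Fact 1, both $d$ and the total depth $R$ are $\mathrm{polylog}(n)$, and $\theta\le n^{-1/2}$.

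Each of $e^{-k}$, $\delta$ and $\theta^r$ is at most $2^{-\log^{j+1}n}$. Equation (3) therefore gives
$$d_S(\rho,\omega)\le O(rn)\,2^{-\log^{j+1}n}\le1/S .$$
The entropy of $\rho$ is at most the entropy of the fault pattern, which is $O(R\log n)$.

Both $\rho$ and $\omega$ are mixtures of states prepared by $O(nR)$ gates. Replacing $q=\mathrm{poly}(n)$ copies one at a time and using Eq. (2) bounds the advantage of any polynomial-size circuit by $q/S$. ∎

### F.3 Proof of Theorem 5

**Upper bounds.** If $v\le c$, take $|A|=\lceil\log(12/\epsilon^2)\rceil$. Then $V=O(R^{D+1})$ and $t=0$, so Theorem 1 gives the first claim.

In the second range, let $A$ be a cube of side $R$. It fits in the grid because $v\le n^{1/(10D)}$. Then $V\le3^DR^{D+1}$, $t=O(v)$, and
$$t\log(8V)=O\big(R^D\cdot R\log n/n\big)=o(|A|).$$
Theorem 1 gives $n^{O(v)}$.

**Simulating all-to-all circuits.** Divide the grid into cubes of side $s$, the largest power of two below $c'R/\log n$, where $c'$ is a small constant. Each cube has $N=s^D$ qubits. For $C$ large in terms of $c'$, we have $\sqrt n\le N\le n$.

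Any permutation of a cube can be carried out by $O(s)$ layers of nearest-neighbour SWAPs (Alon et al., 1994). So one all-to-all layer in a cube can be simulated by exactly $T=\Theta(s)$ grid layers. We apply the gates, and then route the qubits so that the next layer's pairs are adjacent. We start with an empty layer, and after the last layer we route the qubits home.

The noise commutes with SWAPs. The simulation is therefore exactly an all-to-all circuit on $N$ qubits with noise rate
$$p'=1-(1-p)^T=\Theta(ps).$$
It has room for $R'=\lfloor R/T\rfloor-1$ layers. By the choice of $c'$, this exceeds any required constant multiple of $\log N$. Moreover,
$$p'N=O(v)=O(N^{1/5}),\qquad \kappa':=p'NR'=\Theta(v/\log^Dn),$$
and $\kappa'$ exceeds any required constant multiple of $\log n$ once $C$ is large.

**Lower bound.** In every cube, apply Theorem 2 with $r=6$ and $k=\lfloor\kappa'/(12C_1)\rfloor$. Choose $\lambda=\Theta(k\log N)$ as in Appendix F.1. Then $\lambda=O(N^{1/5})$, so $\theta\le N^{-1/2}$. By Eq. (3), the output of each cube is within $O(N^{-2})$ of maximally mixed for measurements of size $2^{c_0\lambda-1}$.

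The cubes are independent, and there are $n/N\le N$ of them. Replace them one at a time by maximally mixed states, preparing the other cubes with $O(nR)$ gates. This gives $d_S(\rho,\omega)=O(1/N)$ for
$$S=2^{c_0\lambda-1}-O(nR)=n^{\Omega(v/\log^Dn)} .$$
Hence $C_\epsilon(\rho)>S$. ∎
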